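# Sampling Walks and Paths without Reading the Graph

Claude

*Autonomous unpublished manuscript*

### Tight Query Bounds for Mining Top-$k$ Sequential Patterns in Database Graphs

**Abstract.** A database graph attaches a transaction database to each vertex of a network. Its frequent sequential patterns can be mined from a small sample of paths, provided that the paths are uniform. We study how much of an undirected $n$-vertex graph must be read, through degree, neighbor and pair queries, to draw such a sample. For every fixed $l\ge2$, on graphs with at least $n$ walks of length $l$, we prove that $\Theta(n^{1-1/(l+1)})$ queries are necessary and sufficient to count these walks approximately or to sample one almost uniformly. For even $l$ we obtain the tight bound for every number of walks. Simple paths behave differently. For $l\ge5$ they can be counted and sampled in time $\tilde O(n^{3/2-3/(l+1)})$, however many edges the graph has. This exponent is optimal when $l\equiv1\pmod 4$, and within $O(l^{-2})$ of optimal otherwise. Tight bounds for lengths one and two are classical, whereas the worst-case exponent of earlier general methods tends to $2$ as $l$ grows. The same exponents govern top-$k$ sequential pattern mining when the databases have comparable sizes.

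**Keywords:** Database Graph · Sequential Pattern Mining · Uniform Sampling · Sublinear Algorithms

## 1 Introduction

The users of a social network write posts, and chains of users connect the topics of those posts. Lei, Chu and Wang (2018) modeled such data as a *database graph*. They asked for the $k$ patterns that occur most often along its paths of length $l$. Their method draws a path, then draws one transaction at each of its vertices, and mines the resulting sequences.

The number of sequences needed does not grow with the graph. The expensive part is drawing a path uniformly. An ordinary random walk has the wrong distribution, and dynamic programming reads every edge. Moreover, most paths may lie in a tiny part of the graph, or may all cross one inconspicuous edge. We therefore ask: *how much of a graph must be read to sample a uniform path of length $l$?*

For $l=1$ and $l=2$ this is the well-studied question of edges and stars, where the answers are about $n^{1/2}$ and $n^{2/3}$. We address all lengths. Lei et al. motivate their problem with walks and define it with simple paths, so we treat both. Our contributions are as follows.

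First, we count and sample walks of any length $l\ge 2$ in time $\mathrm{poly}(l/\varepsilon)\,n^{1-1/(l+1)}$ (Theorems 2 and 3). We assume only that there are at least $n$ walks, which holds if no vertex is isolated. No bound on degrees or mixing time is needed.

Second, we count and sample simple paths of fixed length $l\ge 3$ in time $\tilde O(n+n^{3/2-3/(l+1)})$ on every undirected graph (Theorem 4).

Third, we prove matching lower bounds for walks of every length, and for simple paths with $l=3,4$ or $l\equiv1\pmod4$ (Theorem 1). We also show that odd walks require pair queries, although even walks do not. Directed graphs require $\Omega(n^2)$ queries once $l\ge3$, so the restriction to undirected graphs is necessary.

Last, we transfer both the upper and the lower bounds to top-$k$ mining (Theorem 5).

Section 2 discusses earlier work. Section 3 defines the problems and proves the lower bounds. Section 4 develops the algorithms, and Section 5 concludes.

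## 2 Related Work

### 2.1 Sequential Pattern Mining

Agrawal and Srikant (1995) introduced sequential patterns, and PrefixSpan (Pei et al. 2001) is a standard way to mine them. Toivonen (1996) and Riondato and Upfal (2012) analyzed mining from a sample of an explicit database. Campagna and Pagh (2010) sampled the label sequences of paths in a directed acyclic graph. Their method and that of Lei et al. (2018) begin by processing the whole graph.

### 2.2 Sampling Methods

Feige (2006) and Goldreich and Ron (2008) estimated the number of edges in sublinear time, and Eden and Rosenbaum (2018a) sampled edges. The closest work to ours is that of Gonen, Ron and Shavitt (2011), later simplified by Eden, Ron and Seshadhri (2017). Gonen et al. obtained nearly tight bounds for stars, which include paths of length two. They also proved a linear lower bound for simple paths of length three. The algorithms for stars rely on stars having radius one. Eden, Levi, Ron and Rubinfeld (2025) went beyond radius one for motifs with a Hamiltonian cycle, a class that excludes paths.

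Given uniform edge samples, Assadi, Kapralov and Khanna (2019) count copies of any motif $H$ with $\tilde O(\min\{m,m^{\rho(H)}/\#H\})$ queries. Here $m$ is the number of edges and $\rho$ is the fractional edge cover number. Biswas, Eden and Rubinfeld (2021) refined this bound. For paths of odd length $l$, its worst case is $n^{2-4/(l+1)}$. This already gives our upper bound for simple paths with $l=3$, but it approaches $n^2$ as $l$ grows. Koana (2026) and Panolan et al. (2026) approximately count paths in time $2^l\mathrm{poly}(n)$, reading the whole graph.

We borrow several techniques. Our basic pass is a sequential Monte Carlo estimator (Knuth 1975; Aldous and Vazirani 1994), and its martingale analysis is standard (Del Moral 2004). Guiding one run by earlier runs is also an established idea (Guarniero, Johansen and Lee 2017). We use color coding (Alon, Yuster and Zwick 1995). Our lower bounds use planted cliques and edge switches, as do Gonen et al. (2011) and Eden and Rosenbaum (2018b). What we add are guiding rules and inequalities that make the sample size optimal in the worst case, together with hard instances for long paths.

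## 3 Problem Definition and Baseline

### 3.1 Problem Definition

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$. A *query* returns the degree of a vertex, returns its $i$-th neighbor, or tests whether a pair is adjacent. Costs are expectations. Arithmetic and draws from standard distributions take unit time. The notation $\tilde O$ hides a factor $(\varepsilon^{-1}\log n)^{O(1)}$ whose constants depend on $l$.

A *walk* of length $l$ is a sequence $\langle v_0,\dots,v_l\rangle$ in which consecutive vertices are adjacent. It is a *simple path* if its vertices are distinct.

| Notation | Description |
|---|---|
| $A$, $\lambda$ | The adjacency matrix and its spectral norm. |
| $w_i(v)$ | The number of length-$i$ walks starting at $v$, so $w_i=A^i\mathbf 1$. |
| $W_i$ | The number of length-$i$ walks, with $W_{-1}=1$. |
| $\mathrm{vol}(S)$ | The sum of the degrees in $S$. |

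**Problem 1 (Counting and sampling).** Let $F$ be the set of walks, or the set of simple paths, of length $l$. To *count* is to estimate $|F|$ within a factor $1\pm\varepsilon$ with probability at least $2/3$. To *sample*, when $F\ne\emptyset$, is to produce an output within total variation distance $\varepsilon$ of the uniform distribution on $F$.

In a database graph, each vertex $v$ also holds a nonempty list $\mathcal T_v$ of transactions, each a subset of an item set $I$. A query may return $|\mathcal T_v|$ or one transaction. A member $p$ of $F$ supports $M(p)=\prod_i|\mathcal T_{v_i}|$ sequences $\langle T_0,\dots,T_l\rangle$ with $T_i\in\mathcal T_{v_i}$.

A *pattern* $s=\langle X_0,\dots,X_l\rangle$ is a sequence of nonempty itemsets. Its frequency $f(s)$ is the fraction of all supported sequences, counted with multiplicity, in which $X_i\subseteq T_i$ for every $i$.

**Problem 2 (Approximate top-$k$ mining).** Find $k$ patterns whose frequencies are all at least $f_k-\varepsilon$, where $f_k$ is the $k$-th largest frequency.

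### 3.2 Hardness of the Problem

For even $l$, the complexity for walks will turn out to be
$$\Phi_l(n,d)=\Big(\frac nd\Big)^{l/(l+1)}+\min\Big\{d\Big(\frac n{d^2}\Big)^{l/(l+2)},\ \frac nd\Big\}$$
under the promise $W_l\ge nd^l$. This function is nonincreasing in $d$. The first entry of the minimum is the smaller one when $d\le\sqrt n$.

**Theorem 1.** *Fix $l\ge2$ and $\varepsilon=1/10$. Counting and sampling each require the following numbers of queries.*

*(a) For walks, under the promise $W_l\ge nd^l$ with $1\le d\le cn$ and $c=c(l)>0$ small: $\Omega((n/d)^{l/(l+1)})$, and $\Omega(\Phi_l(n,d))$ if $l$ is even.*

*(b) For walks of odd length without pair queries, under the promise $W_l\ge n$: $\Omega(n)$.*

*(c) For simple paths: $\Omega(n+n^{3q/(2q+1)})$, where $q=\lfloor(l-1)/4\rfloor$.*

*(d) For walks or simple paths in directed graphs, if $l\ge3$: $\Omega(n^2)$.*

*Proof.* In each case we construct graphs $G_0,G_1,\dots,G_K$ with two properties.

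- Each query has a different answer in $G_j$ than in $G_0$ for at most one $j$.
- For $j\ge1$, the graph $G_j$ has at least $1.4$ times as many objects as $G_0$, and at least a third of them use an edge absent from $G_0$.

Suppose an algorithm makes $o(K)$ expected queries on $G_0$. Then for some $j$ it asks a distinguishing query with probability $o(1)$. Its outputs on $G_0$ and $G_j$ are within distance $o(1)$, so it cannot be correct on both. Hence $\Omega(K)$ queries are needed. Below, $C$ is a large constant, $c$ is small in terms of $C$, and unused vertices are isolated.

(a) Put a $2\lceil d\rceil$-regular graph on half of the vertices. Divide the rest into blocks of size $\lceil C(nd^l)^{1/(l+1)}\rceil$, and let $G_j$ make block $j$ a clique. This gives the first bound.

For even $l$, set
$$\Delta=C\max\{(nd^l)^{2/(l+2)},d^2\},\qquad y=2\lfloor\min\{\Delta,n/2\}/2\rfloor,\qquad x=\lceil\Delta/y\rceil,\qquad D=\lceil4d\rceil .$$
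For large $n$ we have $x\le D\le y/2$. Let $G_0$ consist of $\lfloor n/(2y)\rfloor$ blocks of $y$ vertices, each a union of $D$ disjoint perfect matchings. It has between $nd^l$ and $n(5d)^l$ walks.

In each block, form $\lfloor D/x\rfloor$ groups of $x$ matchings. Reserve one isolated vertex for each matching, which takes at most $n/4$ vertices. In $G_j$, delete each matching of group $j$ and join its $y$ endpoints to its reserved vertex, using the vacated list positions. The resulting $K_{x,y}$ has at least $y\Delta^{l/2}\ge C^{l/2}nd^l/4$ walks. There are $\Omega(nd/\Delta)$ groups, which gives the second term of $\Phi_l$.

(b) Take two stars with centers $o,o'$ and leaves $u_j,u'_j$, for $j\le K=\lfloor n/2\rfloor-1$. They have $4K^{(l+1)/2}$ walks. In $G_j$, replace the edges $ou_j,o'u'_j$ by $oo',u_ju'_j$. Now $4(K-1)^{(l+1)/2}$ walks avoid the new edges, and at least $2(K-1)^{(l+1)/2}$ cross $oo'$ in their second step.

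(c) For $\Omega(n)$, take one path of length $l$ and blocks of $l+1$ isolated vertices. Let $G_j$ make block $j$ a clique.

Now let $q\ge2$, and let $D$ be an even integer close to $c\,n^{(q-1)/(2q+1)}$. Take a $D$-regular graph $H$ on $\lfloor n/2\rfloor-q$ vertices, and add $q$ hubs adjacent to all of $H$. Let $G_0$ be two disjoint copies of this graph. Removing the hubs from a simple path with $i\le q$ hubs leaves at most $i+1$ pieces. Since $D^2\le n$, the number of simple paths is
$$\sum_{i\le q}O(n^{i+1}D^{l-2i})=O(n^{q+1}D^{l-2q}).$$

For each edge $uv$ of $H$, form a graph $G_j$ by replacing its copies $uv,u'v'$ with $uv',u'v$. Extend $uv'$ at each end by $2q$ steps that alternate between hubs and other vertices. Then take $l-4q-1$ more steps inside one copy of $H$. This produces $\Omega(n^{2q}D^{l-4q-1})$ simple paths. The ratio of the two counts is $\Omega(n^{q-1}/D^{2q+1})$, which is as large a constant as we wish. Finally, $K=|E(H)|=\Omega(n^{3q/(2q+1)})$.

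(d) Take sets $V_0,\dots,V_l,X,Y$ of equal size $\Theta(n)$, and one separate path of length $l$. Add all arcs $V_{i-1}\to V_i$ for $i\ne2$, all arcs $V_1\to X$, and all arcs $Y\to V_2$. For each pair of indices $(i,j)$, exchange the heads of the $(i,j)$-th arc of $V_1\to X$ and the $(i,j)$-th arc of $Y\to V_2$. This raises the count from $1$ to $\Omega(n^{l-1})$. ∎

When $l=4q+1$, the exponent in (c) equals $3/2-3/(l+1)$.

### 3.3 Baseline

One can compute $w_0,\dots,w_l$ in time $O(l(n+|E|))$. Choosing $v_0$ proportionally to $w_l$, and each next neighbor $v_i$ proportionally to $w_{l-i}$, gives a uniform walk. Color coding extends this to simple paths.

The sampler of Lei et al. has this form, but uses the number of vertices at distance exactly $i$ in place of $w_i$. These numbers do not count paths in general: in a triangle they vanish for $i=2$. We therefore do not rely on their uniformity theorem.

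## 4 A Fast Sampling-based Method

We replace the dynamic program by a sparse random version. For even walks, one run is enough. Otherwise we use two steps: backward runs locate vertices with many continuations, and a forward run directs extra samples toward them.

### 4.1 A Two-step Sampling Framework

Fix *layers* $V_0,\dots,V_l\subseteq V$, and let $F$ be the set of walks with $v_i\in V_i$ for all $i$. For $v\in V_i$, let $a_i(v)$ count the layered prefixes that end at $v$, and let $b_i(v)$ count the layered suffixes that start at $v$. Thus $\sum_va_i(v)b_i(v)=|F|$.

Add a root $*$ of degree $n$, adjacent to all of $V$, and put $V_{-1}=\{*\}$. An *arc of stage $i$* is an adjacent pair $(u,v)\in V_{i-1}\times V_i$.

A *pass* goes through stages $0,\dots,l$ and gives each arc a random weight $X_i(u,v)\ge0$. Conditioned on the past, the weights of one stage are independent and have mean $1$. The pass maintains
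$$x_{-1}(*)=1,\qquad x_i(v)=\sum_ux_{i-1}(u)X_i(u,v).$$
Only arcs that contribute a positive term are stored.

The weight $Z(p)$ of a walk is the product of its arc weights, and $Z(F)=\sum_{p\in F}Z(p)$. We have $\mathbb EZ(p)=1$ and $\mathbb Ex_i=a_i$. Tracing the stored arcs backward draws $p$ with probability $Z(p)/Z(F)$. A *backward pass* processes the layers in reverse order, and so estimates $b_i$.

The *grain* of an arc is
$$\tau_i(u,v)=x_{i-1}(u)\,\mathrm{Var}(X_i(u,v)\mid\text{past}).$$
We also write $T_i=\sum_ux_{i-1}(u)\deg(u)$, and note that $\mathbb ET_i\le W_i$.

> **Algorithm 1: Plain pass with budget $N$.** All layers equal $V$. At stage $i$:
> 1. Draw a Poisson$(N)$ number of arcs $(u,v)$. Choose $u$ with probability $x_{i-1}(u)\deg(u)/T_i$, and choose $v$ uniformly among its neighbors.
> 2. Let $X_i(u,v)$ be the number of draws of $(u,v)$ divided by its conditional expectation.

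If $T_i=0$, all later vectors are zero. Otherwise the arc counts are independent Poisson variables with means $Nx_{i-1}(u)/T_i$. Every grain is therefore at most $T_i/N$. The pass takes time $O(lN)$.

### 4.2 Unbiased Estimator and Its Error

Call $\mathbb E(1-Z(F)/|F|)_+$ the *deficit*. By the next lemma, and after rescaling $\varepsilon$, it suffices to make the deficit $O(\varepsilon)$.

**Lemma 1.** *Suppose nonnegative weights of mean $1$ on a set $F$ have deficit at most $\varepsilon/6$. Then the estimate $Z(F)$, and a draw proportional to $Z$, solve Problem 1.*

*Proof.* Unbiasedness gives $\mathbb E|Z(F)/|F|-1|\le\varepsilon/3$, and Markov's inequality gives the counting guarantee. Let the sampler report failure if $Z(F)=0$. Its distance from uniform is
$$\sum_p\Big(\frac1{|F|}-\mathbb P(p)\Big)_+\le\mathbb E\sum_{p:Z(p)>0}Z(p)\Big(\frac1{|F|}-\frac1{Z(F)}\Big)_+=\mathbb E\Big(\frac{Z(F)}{|F|}-1\Big)_+,$$
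which equals the deficit. ∎

**Lemma 2.** *Before a pass, fix subsets $V'_i\subseteq V_i$ and numbers $\gamma_i(v)$. Define $F',a'_i,b'_i$ from these subsets. Let $\mathcal E$ be the event that $\tau_i(u,v)\le\gamma_i(v)$ whenever $v\in V'_i$ and $b'_i(v)>0$. Then*
$$\mathbb E\big[(Z(F')-|F'|)^2\,\mathbf 1_{\mathcal E}\big]\le\sum_i\sum_v\gamma_i(v)\,a'_i(v)\,b'_i(v)^2 .$$

*Proof.* Let $x'_i\le x_i$ be the vector obtained using only the subsets. The sums $\sum_vx'_i(v)b'_i(v)$ form a martingale that starts at $|F'|$ and ends at $Z(F')$. Its $i$-th increment has conditional variance at most $\sum_{(u,v)}x'_{i-1}(u)\tau_i(u,v)b'_i(v)^2$.

Replace that increment by zero if a grain bound fails at stage $i$, which is known before the stage is drawn. This changes nothing on $\mathcal E$. The new increments are orthogonal, and $\mathbb E\sum_{u\sim v}x'_{i-1}(u)=a'_i(v)$. Summing their variances gives the bound. ∎

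The backward passes may miss important vertices altogether. The next lemma gives a condition under which such vertices carry few walks. Let $A_{s,s'}(v,v')$ count the layered segments from $v\in V_s$ to $v'\in V_{s'}$.

**Lemma 3.** *Run one or two backward passes, and let $\hat b_i$ be the minimum of their estimates of $b_i$. Then run a forward pass. Fix numbers $P\ge|F|$, $K,\Lambda\ge1$ and $\omega_i(v),\omega'_i(v)\ge0$. Suppose that, except with probability $\delta$:*

*(i) each backward arc entering $v\in V_i$ has grain at most $\omega'_i(v)/\Lambda$;*

*(ii) each forward arc entering $v\in V_i$ has grain $\tau\le\omega_i(v)/\Lambda$, and $\tau\,\hat b_i(v)\le KP/\Lambda$.*

*Suppose also that for all $s\le s'$:*

*(iii) $\sum_{v,v'}\omega_s(v)\,a_s(v)\,A_{s,s'}(v,v')^2\,\omega'_{s'}(v')\,b_{s'}(v')\le KP^2$.*

*Then the forward pass satisfies*
$$\mathbb E(|F|-Z(F))_+\le\Big(\delta+\frac{8(l+1)^2K}\Lambda+\sqrt{\frac{2(l+1)K}\Lambda}\Big)P .$$

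*Proof.* Call $v\in V_s$ *missed* if $\omega_s(v)b_s(v)>P$ and $\hat b_s(v)<b_s(v)/2$. Apply Lemma 2 to each backward pass, stopped at the single vertex $v$. By Chebyshev's inequality, the probability that (i) holds and $\hat b_s(v)<b_s(v)/2$ is at most
$$\frac8{\Lambda\,b_s(v)^2}\sum_{s'\ge s}\sum_{v'}\omega'_{s'}(v')\,b_{s'}(v')\,A_{s,s'}(v,v')^2 .$$
A vertex can be missed only if $1/b_s(v)<\omega_s(v)/P$. Multiply the display by $a_s(v)b_s(v)$ and sum over such $s,v$. By (iii), the number of walks through missed vertices, counted only on event (i), has expectation at most $8(l+1)^2KP/\Lambda$.

Now condition on the backward passes and delete the missed vertices from their layers, leaving $F'$. Under (ii), every arc into a remaining vertex has $\tau b_i(v)\le2KP/\Lambda$. Lemma 2 bounds the second moment of $Z(F')-|F'|$ on this event by $2(l+1)KP^2/\Lambda$. Since $Z(F)\ge Z(F')$, the claim follows by Cauchy–Schwarz. ∎

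### 4.3 Bounding the Sample Size for Walks

We collect some elementary inequalities. The first inequality in (b) is classical (see Erdős and Simonovits 1982).

**Lemma 4.** *Let $i,j\ge0$, and let $r\ge2$ be even.*

*(a) $A^{j+1}(u,v)\le w_j(v)$. Each of $w_{j+1}(v)$, $\operatorname{tr}A^{j+1}$ and $\lambda^{j+1}$ is at most $W_j$.*

*(b) If $i\le r$, then $W_i\le n(W_r/n)^{i/r}$ and $A^i(v,v)\le A^r(v,v)^{i/r}$.*

*(c) $W_i\le n\lambda^i$, $A^i(u,v)\le\lambda^i$, and $W_{r+i}\le\lambda^iW_r$.*

*Proof.* For (a), delete a prescribed endpoint from each walk, and note that $\lambda^{j+1}$ is at most the largest row sum of $A^{j+1}$. For (b), expand $\mathbf 1/\sqrt n$ or the indicator of $v$ in an eigenbasis and use Jensen's inequality. Part (c) follows from $\|A\|=\lambda$. ∎

**Theorem 2.** *Let $l\ge 2$ be even, and let $d\ge1$ be given with $W_l\ge nd^l$. Walks can be counted and sampled in time $O(l^3\varepsilon^{-3}\Phi_l(n,d))$, without pair queries. For $d=1$ this is $O(l^3\varepsilon^{-3}n^{1-1/(l+1)})$.*

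*Proof.* Since $\Phi=\Phi_l(n,d)$ is nonincreasing in $d$, we may assume that $W:=W_l=nd^l$. We claim that
$$W_i\sum_vw_i(v)\,w_{l-i}(v)^2\le\Phi W^2\qquad(0\le i\le l).\tag{1}$$

For $i=0$, the left side is $nW_{2l}\le n\lambda^lW\le nW^{2-1/(l+1)}=(n/d)^{l/(l+1)}W^2$.

For $i\ge1$, put $j=l-i$. Since $W_i\le nd^i$, the left side is at most $W^2\|w_j\|_\infty/d^j$. Lemma 4 gives $\|w_j\|_\infty\le nd^{j-1}$, which proves (1) when $d\ge\sqrt n$.

Suppose $d\le\sqrt n$. If $j\le l/2$, then $\|w_j\|_\infty\le\sqrt{W_{2j}}\le\sqrt n\,d^j\le\Phi d^j$. Otherwise write $j=l/2+t$ with $1\le t\le l/2-1$. Lemma 4(a) gives $A^{l+2}(v,v)\le W$. By Cauchy–Schwarz and Lemma 4(b),
$$w_j(v)\le\sqrt{A^{2t}(v,v)\,W}\le W^{\frac12+\frac t{l+2}}=d^{j}\sqrt n\Big(\frac n{d^2}\Big)^{\frac t{l+2}}\le d^{j}\cdot d\Big(\frac n{d^2}\Big)^{\frac l{l+2}}.$$
This proves (1).

Run a plain pass and put $L=(l+1)/\varepsilon$. Except with probability $\varepsilon$, every $T_i$ is at most $LW_i$. By Lemma 2 and (1), the deficit is at most $\varepsilon+\sqrt{(l+1)L\Phi/N}$. Take $N=(l+1)^2\varepsilon^{-3}\Phi$. ∎

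By Theorem 1(b), odd lengths need a different algorithm.

> **Algorithm 2: Two-step sampling of odd walks.**
> 1. Run two independent plain passes, giving estimates $y'_j,y''_j$ of each $w_j$. Put $g_j(v)=y'_j(v)y''_j(v)$.
> 2. Run a third pass. At stage $s$, make the plain draws. Also draw a Poisson$(N)$ number of pairs, with $u$ proportional to $x_{s-1}$ and $v$ proportional to $g_{l-s}$, and keep the adjacent ones. Skip these extra draws if either vector is zero.
> 3. Weight each arc by its total number of draws divided by its conditional expectation.

**Theorem 3.** *Let $l\ge3$ be odd and $W_l\ge n$. Walks can be counted and sampled in time $O(l^5\varepsilon^{-4}n^{1-1/(l+1)})$.*

*Proof.* Put $W=W_l$, $Q=n^{l/(l+1)}$, $R=W^{1/(l+1)}$, and
$$\mu=\min\{R,(W/n)^{1/(l-1)}\}\ge1 .$$
We have $\lambda\le R$ and $W_{l-1}\le W$. Lemma 4 then gives $W_i\le n\mu^i$ for $0\le i\le l$, where the case $i=l$ uses $W\ge n$. Since $W\ge n\mu^{l-1}$ and $l\ge3$, we have $R^2\ge n^{2/(l+1)}\mu$, that is,
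$$n^2\mu\le Q^2R^2.\tag{2}$$

We first show that for $s+j=l$,
$$W_{s-1}W_sW_{2j}\le Q^2W^2.\tag{3}$$
If $2j\ge l-1$, then $W_{2j}\le\lambda^{2j-l+1}W_{l-1}\le R^{2j+2}$. For $s=0$, the left side of (3) is then at most $nW^2$. For $s\ge1$, it is at most $n^2\mu^{2s-1}R^{2j+2}\le n^2\mu R^{2l}$, and (2) applies. If $2j<l-1$, the left side is at most
$$n^3\mu^{2l-1}=n^3(\mu^{l-1})^{3/2}(\mu^{l+1})^{1/2}\le n^{3/2}W^2\le Q^2W^2 .$$

Next we show that for $s+c+t=l$,
$$W_sW_t\sum_{v,v'}w_s(v)\,A^c(v,v')^2\,w_t(v')\le Q^2W^2.\tag{4}$$
If $s+t\ge1$, the sum is at most $R^cW$, so the left side is at most $n^2\mu R^{l-1}W=n^2\mu R^{2l}$. If $s=t=0$, the left side is $n^2\operatorname{tr}A^{2l}\le n^2\lambda^{l-1}\operatorname{tr}A^{l+1}\le n^2R^{2l}$. In both cases (2) applies.

Run Algorithm 2 with $N=\Lambda Q$, viewing its first two passes as backward passes. Their independence gives $\mathbb E\|g_j\|_1=W_{2j}$. Put $L=(l+1)/\varepsilon$. Except with probability $5\varepsilon$, the following hold at every stage:

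- $T_s\le LW_s$ in all three passes;
- $\|x_{s-1}\|_1\le LW_{s-1}$ in the third pass;
- $\|g_j\|_1\le LW_{2j}$.

Let $j=l-s$. By the AM–GM inequality and (3), each nonzero grain $\tau$ at stage $s$ of the third pass satisfies
$$\frac1\tau=N\Big(\frac1{T_s}+\frac{g_j(v)}{\|x_{s-1}\|_1\|g_j\|_1}\Big)\ge\frac{2N\sqrt{g_j(v)}}{L^{3/2}QW}\ge\frac{\Lambda\,\hat b_s(v)}{L^2W}.$$

Thus conditions (i) and (ii) of Lemma 3 hold with $P=W$, $K=L^2$ and $\omega_s=\omega'_{l-s}=LW_s/Q$. Condition (iii) is (4). Taking $\Lambda=(l+1)^4\varepsilon^{-4}$ gives deficit $O(\varepsilon)$. ∎

### 4.4 Bounding the Sample Size for Simple Paths

Fix $l\ge3$. In this section $P$ is the number of simple paths of length $l$, and
$$R=P^{1/(l+1)},\qquad D=\max\{1,n^{1/2-3/(l+1)}\},\qquad Q=nD,\qquad N=\Lambda Q.$$
The symbol $\lesssim$ hides a factor $\tilde O(1)$ that does not depend on $\Lambda$. At the end we choose $\Lambda=\tilde O(1)$ sufficiently large.

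Simple paths can be much rarer than walks, because a walk may reuse a hub. We need two structural lemmas to control this.

**Lemma 5.** *Let $E'\subseteq S\times S'$ consist of adjacent pairs. Suppose $\xi=|E'|/|S|$ and $\xi'=|E'|/|S'|$ are at least $8l$. There are numbers $e(u)\ge0$ with $\sum_{u\in S}e(u)\ge|E'|/2$ and the following property. For $0\le j<l$, every simple path of length $l-1-j$ ending at $u\in S$ has at least*
$$8^{-l}e(u)\,\xi'^{\lceil j/2\rceil}\xi^{\lfloor j/2\rfloor}$$
*extensions to a simple path of length $l$.*

*Proof.* Regard $S$ and $S'$ as disjoint copies. Repeatedly delete a vertex of $S$ with fewer than $\xi/4$ remaining pairs, or a vertex of $S'$ with fewer than $\xi'/4$. At least half of the pairs survive. Let $e(u)$ count the survivors at $u$. Extend the path along surviving pairs. Each step offers at least $2l$ vertices, and at most $l$ of them have been used. ∎

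**Lemma 6.** *If $P\ge1$, then $A\le B+B^{\mathsf T}+C$ entrywise for 0/1 matrices $B$ and $C$, where $B$ has row sums at most $l$ and $\|C\|\lesssim R$. In particular, $\lambda\lesssim R+\sqrt n$.*

*Proof.* Put $\Delta=R^2+l+1$. Repeatedly delete a row of $A$ with at most $l$ remaining ones, or a column with fewer than $\Delta$. If any ones survived, alternating between rows and columns would give at least $(\Delta-l)^{(l+1)/2}>P$ simple paths. So none survive.

Let $B$ hold the ones deleted with their rows. Let $C$ hold the edges that appear in neither $B$ nor $B^{\mathsf T}$. Then $C$ is symmetric and has degrees below $\Delta$.

Take a nonnegative unit top eigenvector of $C$. Discard entries below $n^{-2}$, and group the others into $O(\log n)$ dyadic classes. Some pair of classes $S,S'$ contributes $\gtrsim\|C\|$ to the quadratic form. Let $E'$ be the ones of $C$ in $S\times S'$, and define $\xi,\xi'$ as in Lemma 5. Entries in a class $S$ are at most $2|S|^{-1/2}$, so $\|C\|^2\lesssim\xi\xi'$.

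Assume $\xi\le\xi'$. If $\xi<8l$, then $\xi\xi'\le8l\Delta\lesssim R^2$. Otherwise, Lemma 5 with $j=l-1$ and the inequality $|E'|\ge\xi\xi'$ give $P\gtrsim(\xi\xi')^{(l+1)/2}$. In both cases $\|C\|\lesssim R$. Finally, $\|B\|\le\sqrt{l\,n}$. ∎

For a vector $x\ge0$ on $V$, define
$$\rho_x(u)=\min\Big\{1,\frac N{\mathrm{vol}(\{v:x(v)\ge x(u)\})}\Big\}.$$
A harmonic sum gives $\sum_u\deg(u)\rho_x(u)=O(N\log n)$.

> **Algorithm 3: Two-step sampling of simple paths.** The input includes disjoint layers $V_0,\dots,V_l$.
> 1. Query all degrees. Run $O(\log(n/\varepsilon))$ plain passes on the whole graph, and let $y_j$ be the coordinatewise median of their estimates of $w_j$. Read all edges incident to $U=\{v:\rho_{y_j}(v)=1\text{ for some }j\le l\}$.
> 2. Run a backward pass on the layers, obtaining $\hat b$. Keep every arc of stage $0$ and every arc entering $U$. Keep any other arc $(u,v)$ with probability $\rho_x(u)$, where $x$ is the current vector.
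> 3. Run a forward pass in the same way. In addition, give each arc entering $v\in V_s$ an independent chance $\rho_{\hat b_s}(v)$ of being kept.
>
> In steps 2 and 3, a kept arc is weighted by the inverse of its probability of being kept.

We select arcs by geometric skips through adjacency lists, and $\mathrm{vol}(U)\le(l+1)N$. The running time is therefore $\tilde O(N)$.

**Theorem 4.** *For fixed $l\ge3$, simple paths can be counted and sampled in time $\tilde O(n+n^{3/2-3/(l+1)})$, without pair queries.*

*Proof.* We show that for any disjoint layers, the forward pass of Algorithm 3 satisfies
$$\mathbb E(|F|-Z(F))_+=O(\varepsilon P).\tag{5}$$

This suffices. A uniformly random assignment of vertices to layers puts each simple path in $F$ with probability $\pi=(l+1)^{-(l+1)}$. Average the weights $Z/\pi$ over $\lceil1/(\pi\varepsilon^2)\rceil$ independent assignments. Each simple path then has mean weight $1$. The average of $|F|/\pi$ has standard deviation at most $\varepsilon P$. By (5) the deficit is $O(\varepsilon)$, and Lemma 1 applies.

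Call a set $S$ *large* if $\mathrm{vol}(S)>N$. If $V$ is not large, every arc is kept and (5) is trivial. So assume that $V$ is large and $\Lambda\ge8l$. Then $P\ge1$ by Lemma 5.

In either pass, consider an arc $(u,v)$ of stage $s$ with nonzero grain. Then $s\ge1$, $v\notin U$, $\alpha:=x_{s-1}(u)>0$, and the level set $S=\{x_{s-1}\ge\alpha\}$ is large. Moreover,
$$\tau\le\alpha\,\mathrm{vol}(S)/N\le T_s/N.\tag{6}$$

Suppose first that $R\ge\sqrt n$. Lemma 6 gives $\lambda\lesssim R$, so $b_s(v)\lesssim nR^{l-s-1}$ by Lemma 4. Except with probability $\varepsilon$, every $T_s\lesssim nR^s$. Thus $\tau b_s(v)\lesssim n^2R^{l-1}/N\le P/\Lambda$, and Lemma 2 proves (5).

From now on $R<\sqrt n$. Hence $\lambda\lesssim\sqrt n$ and $W_i\lesssim n^{1+i/2}$ for $i\le2l$.

**Step 1: large sets create many paths.** Put $h=\lfloor(l-1)/2\rfloor$, and define $z$ by
$$P=nD^lz^{2h}.$$
For a large set $S$, put $\sigma_S=\mathrm{vol}(S)/Q>\Lambda$ and $g_S=\sqrt{n/|S|}\ge1$. Apply Lemma 5 to all adjacent pairs in $S\times V$, so that $\xi'=D\sigma_S$ and $\xi=D\sigma_Sg_S^2$. With $j=l-1$ this gives $P\gtrsim nD^l\sigma_S^lg_S^{2h}$. Therefore
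$$\sigma_Sg_S\lesssim z.\tag{7}$$
Taking $S=V$ shows that $z\ge1$ once $\Lambda$ is large enough.

**Step 2: few walks join two vertices outside $U$.** In one plain pass, all $T_i\le10(l+1)W_i$ with probability at least $9/10$. On that event, Lemma 2 bounds the mean squared error for $w_j(v)$ by
$$O\Big(\sum_{i\le j}\frac{W_i}N\,\lambda^{j-i}w_j(v)\Big)\lesssim \frac{n^{j/2}w_j(v)}\Lambda .$$
So if $w_j(v)\ge n^{j/2}$, the estimate is at least $w_j(v)/2$ with probability at least $3/4$. For every $v$, it is at most $4w_j(v)$ with probability at least $3/4$. Except with probability $\varepsilon$, the medians therefore satisfy $y_j\le4w_j$ and $w_j\le2y_j+n^{j/2}$ everywhere. Fix such medians.

For $v\notin U$, the set $S=\{y_j\ge y_j(v)\}$ is large, and $|S|\,y_j(v)^2\le16W_{2j}\lesssim n^{j+1}$. Thus $y_j(v)\lesssim g_Sn^{j/2}$, and (7) gives $w_j(v)\lesssim zn^{j/2}$.

We deduce that for $v,v'\notin U$ and $2\le c\le l$,
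$$A^c(v,v')\lesssim z^2n^{c/2-1}+z\sqrt n\,R^{c-2}.\tag{8}$$
Indeed, classify the walks by their steps $2,\dots,c-1$, using Lemma 6. By Lemma 4(a), at most $l\,w_{i-1}(v)\,w_{c-i-1}(v')\lesssim z^2n^{c/2-1}$ walks have step $i$ in $B$. The case of $B^{\mathsf T}$ is symmetric. At most $\sqrt{\deg(v)\deg(v')}\,\|C\|^{c-2}$ walks have all of these steps in $C$.

**Step 3: the grains are small.** Consider either pass. Let $\mathrm{ext}_i(u)$ be the least number of extensions to a simple path of length $l$, over all simple paths of length $i$ ending at $u$. Set it to zero if there is no such path. The layers are disjoint, so $\mathbb E\sum_ux_i(u)\,\mathrm{ext}_i(u)\le P$. By (6),
$$\mathbb E\big[\|x_i\|_2^2\mid\text{past}\big]\le\lambda^2\|x_{i-1}\|_2^2+T_i^2/N .$$
Apply Markov's inequality at each stage, using $N\ge n$. Except with probability $\varepsilon$, both passes satisfy, for all $i$,
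$$T_i\lesssim n^{1+i/2},\qquad\|x_i\|_2^2\lesssim n^{i+1},\qquad\sum_ux_i(u)\,\mathrm{ext}_i(u)\lesssim P .$$

Let $S=\{x_i\ge\alpha\}$ be large, with $\alpha>0$ and $i+j=l-1$. The last two bounds, with Lemma 5 applied as in Step 1, give
$$\alpha\lesssim n^{i/2}g_S,\qquad\alpha\sigma_S\lesssim\frac P{QD^j\,g_S^{2\lfloor j/2\rfloor}}.\tag{9}$$
By (6), (7) and (9), a nonzero grain at stage $s$ satisfies $\Lambda\tau\lesssim\Omega_s$, where
$$\Omega_s=\min\Big\{zn^{(s-1)/2},\ \frac P{nD^{l-s+1}}\Big\}.$$
We apply Lemma 3 with $\omega_s(v)=\omega'_{l-s}(v)=\tilde O(\Omega_s)$ for $s\ge1$ and $v\notin U$, and with zero otherwise. We have just proved (i) and the first half of (ii).

**Step 4: the rest of condition (ii).** Take a forward arc $(u,v)$ of stage $i+1$ with nonzero grain, and put $j=l-1-i$. Let $\alpha=x_i(u)$ and $\alpha'=\hat b_{i+1}(v)$, and assume $\alpha'>0$. The corresponding level sets $S$ and $S'$ are both large, and $\Lambda\tau\le\alpha\min\{\sigma_S,\sigma_{S'}\}$. The bounds (9) hold for $\alpha'$ and $S'$ with $i$ and $j$ exchanged. We need
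$$\alpha\alpha'\min\{\sigma_S,\sigma_{S'}\}\lesssim P.$$

If $j\le1$, then $\alpha'\lesssim n\le Q$, so (9) gives $\alpha\alpha'\sigma_S\lesssim P$. The case $i\le1$ is symmetric. If $i,j\ge2$, then $l\ge5$ and $Q^2D^{l-1}=n^{(l-1)/2}$. Multiplying the four bounds in (9) gives
$$(\alpha\alpha')^2\sigma_S\sigma_{S'}\lesssim\frac{n^{(l-1)/2}g_Sg_{S'}\,P^2}{Q^2D^{l-1}g_S^2g_{S'}^2}\le P^2 .$$

**Step 5: condition (iii).** We have $\sum_{v,v'}a_s(v)A_{s,s'}(v,v')b_{s'}(v')=|F|\le P$. It therefore suffices to show
$$\Omega_s\Omega_tA^c(v,v')\lesssim P\qquad(s+c+t=l,\ \ 1\le s\le t,\ \ v,v'\notin U).\tag{10}$$
For $l\le4$, the bound $A^c(v,v')\lesssim n^{c/2}$ makes the left side $\lesssim z^2n^{(l-2)/2}\le nz^2=P$.

Let $l\ge5$, so that $h\ge2$. Write $\eta=3/(l+1)\le1/2$, $z=n^\zeta$ and $R=n^{1/2-\beta}$. Then $\zeta,\beta\ge0$, and
$$\log_nP=\frac l2-2+\eta+2h\zeta,\qquad(l+1)\beta=\frac52-\eta-2h\zeta .$$
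A term $n^{c/2-\theta}$ in a bound for $A^c(v,v')$ satisfies (10) if either
$$\text{(A)}\quad\theta\ge1-\eta-(2h-2)\zeta\qquad\text{or}\qquad\text{(B)}\quad\theta\ge\zeta-\frac12+\frac{\eta(c+1)}2 .$$
For (A), use the first entry of both $\Omega_s$ and $\Omega_t$. For (B), use the first entry of $\Omega_s$ and the second entry of $\Omega_t$. The product is then $Pn^{\zeta-2+\eta(s+c+1)-\theta}$, and $s\le(l-c)/2$.

There are four terms to check.

1. For $c=0$ we have $\theta=0$. If (A) fails, then $\zeta<(1-\eta)/2$, which gives (B).
2. For $c=1$ we have $\theta=1/2$. If (A) fails, then $\zeta<1/4$, which gives (B).
3. The first term of (8) has $\theta=1-2\zeta$, which satisfies (A).
4. The second term of (8) has $\theta=1/2-\zeta+\beta(c-2)$. If (A) fails, then $(2h-3)\zeta<1/2-\eta=(l-5)\eta/6$. Since $2h-3\ge\max\{1,l-5\}$, we get $\zeta<\eta/6$. We also get $(l+1)\beta>2-3\zeta>3/2$, so $\beta>\eta/2$. Now (B) follows from $2\zeta+3\eta/2\le1$.

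Thus Lemma 3 applies with $K=\tilde O(1)$ independent of $\Lambda$. A sufficiently large $\Lambda=\tilde O(1)$ proves (5). ∎

### 4.5 Mining the Top-$k$ Patterns

Some control of database sizes is necessary, since one huge database could hide at any vertex. We use the balance parameter of Lei et al. Suppose we are given $M^*\ge\max_pM(p)$, and a lower bound $\bar a$ on the average of $M(p)/M^*$ over $F$. If all sizes lie in a known range $[c,\kappa c]$, we may take $\bar a=\kappa^{-(l+1)}$. Let $t$ bound the number of items in a transaction.

**Theorem 5.** *Let $F\neq\emptyset$. Problem 2 can be solved with probability $1-\delta$, for all $k$ at once, using*
$$O\Big(\frac{tl\log(|I|+1)+\log(1/\delta)}{\bar a\,\varepsilon^2}\Big)$$
*expected calls to the sampler of Theorem 2, 3 or 4 with accuracy $\varepsilon\bar a/8$, and $O(l)$ further queries per call.*

*Conversely, fix $l$ and let $\varepsilon=2^{-l-3}$. Solving Problem 2 with probability $2/3$ needs $\Omega(n^{1-1/(l+1)})$ queries for walks with $W_l\ge n$, and the number in Theorem 1(c) for simple paths. This holds even with $k=1$, two items and one transaction per vertex.*

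*Proof.* Draw $p$ and accept it with probability $M(p)/M^*$, treating a failure as a rejection. Each attempt succeeds with probability at least $\bar a/2$. An accepted draw is within distance $2(\varepsilon\bar a/8)/\bar a=\varepsilon/4$ of the distribution proportional to $M$. Choosing one uniform transaction at each position then gives a sequence within distance $\varepsilon/4$ of uniform.

At most $(|I|+1)^{t(l+1)}$ patterns can occur. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}(tl\log(|I|+1)+\log(1/\delta)))$ independent sequences estimate all frequencies within $\varepsilon/2$. The top $k$ patterns of this sample solve Problem 2. Finding them needs no further access to $G$.

For the converse, use the clique construction in Theorem 1(a) with $d=1$, and the constructions in Theorem 1(c). Give the transaction $\{1\}$ to the regular part, the fixed path or the first copy, respectively. Give $\{2\}$ to every other vertex.

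In $G_0$, a correct answer must have positive frequency. In the two clique constructions this is the all-$1$ pattern, whose frequency in $G_j$ is below $1/10$, while the all-$2$ pattern takes the rest. In the two-copy construction it is a constant pattern. For small $c$, its frequency in $G_j$ is below $\varepsilon$, while some pattern has frequency at least $2^{-l-1}$. No answer is correct for both graphs, so the argument of Theorem 1 applies. ∎

## 5 Conclusion

We determined how much of an undirected graph must be read to sample uniformly along it. Walks of length $l$ cost $\Theta(n^{1-1/(l+1)})$ queries. Simple paths cost $\tilde\Theta(n^{3/2-3/(l+1)})$ for $l=5,9,13,\dots$, and the same exponents hold for top-$k$ mining with balanced databases. Two questions remain open. For the other lengths $l\ge6$, our upper and lower exponents for simple paths differ by at most $9/((l-2)(l+1))$. For odd walks, we have the worst-case complexity but not its full dependence on the number of walks.
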